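# OPEN BANDIT PROCESSES WITH TIME-BACKWARD EFFECTS AND SIGNED REWARDS NEED NOT HAVE A COMPUTABLE OPTIMAL POLICY

Claude

*Autonomous unpublished manuscript*

**Abstract**

An open bandit process has time-backward effects if an operation can raise the weight of all later rewards. The Gittins index rule is known to be optimal when the mean discount factors are bounded by a constant less than 1. We show that, outside conditions of this kind, there may be no effective rule at all. We construct an open bandit with finitely many types, rational data and geometrically convergent expected rewards for which no computable policy is exactly optimal, even from one fixed initial arm. Its rewards take both signs, and its discount factors can be arbitrarily close to 1. This leads to a dichotomy for finite-type bandits that satisfy a Lyapunov condition. Confine the pairs (reward, mean discount factor) to a convex set. If $(0,1)$ is not an interior point of the set, every such bandit has an optimal priority rule. If it is, some such bandit has no computable optimal policy. The negative result also holds for generalized branching bandits with a constant discount factor and bounded rewards of both signs.

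*Keywords:* Open bandit process; generalized bandit process; Gittins index; priority scheduling; undecidability

2020 Mathematics Subject Classification: Primary 90B36; 90C40; Secondary 60G40; 03D35

## 1. Introduction

The theorem of Gittins and Jones (1974) solves the discounted bandit problem by ranking the arms. Whittle (1981) and Weiss (1988) extended it to *open*, or *branching*, bandits, in which an operated arm is replaced by a random set of new arms. Nash (1980) let the idle arms multiply the reward of the active one, and Crosbie and Glazebrook (2000) studied the branching version of his model.

Wu and Zhou (2013) brought these models together by allowing negative durations, or *time-backward effects*. They proved the index theorem when the mean discount factors are bounded by a constant less than 1, and showed by example that Nash's rule can fail otherwise. The attainable reward in their example is unbounded, so it does not tell us what happens in a convergent problem. For closed finite-state bandits with transient transition rates, Denardo *et al.* (2007), (2013) obtained optimal priority rules in three cases: mean discount factors at most 1, nonnegative rewards, and nonpositive rewards.

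These results leave out the ordinary situation in which one pays now to improve everything that follows. Suppose that $k$ waiting arms each pay 1 without discounting, and that an optional investment costs $\kappa$ and multiplies later rewards by $\gamma>1$. The investment is worthwhile precisely when $(\gamma-1)k>\kappa$, so no fixed ranking is optimal for all $k$. One might still hope for thresholds, or for indices that depend on the population. The purpose of this paper is to show that no computable prescription can work in general. Its contributions are as follows.

(i) For any disjoint recursively enumerable sets $A_1,A_2\subset\mathbb N$, we construct a finite-type open bandit with rational data in which the optimal choice between two arms depends on the number $k$ of waiting arms of a third type. The first arm is the unique optimal choice if $k\in A_1$, the second if $k\in A_2$, and they tie otherwise (Theorem 4.1).

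(ii) We deduce that one such bandit, started from one fixed arm, has no computable optimal policy. Its rewards take both signs, but its time-backward effects can be arbitrarily weak.

(iii) We locate the boundary of index theory for finite-type bandits under a Lyapunov condition. A convex restriction on rewards and mean discount factors either guarantees an optimal priority rule or admits the behaviour in (ii) (Corollary 4.1).

(iv) We transfer (i) and (ii) to generalized branching bandits with a constant discount factor, bounded signed rewards and multipliers arbitrarily close to 1 (Theorem 5.1).

All of these statements concern exact optimality. Nearly optimal policies remain computable.

Negative results are known for richer models. Restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis (1999)). Undecidable questions arise for the stability of queueing policies (Gamarnik (2002)), for partially observed decision processes (Madani *et al.* (2003)) and for recursive decision processes (Etessami and Yannakakis (2015)). In our setting everything is observed, idle arms are frozen, and the server cannot influence what an arm produces. The arms interact only through one scalar discount. Our proof borrows the idea of guessing the run of a counter machine and allowing a wrong guess to be challenged, which is familiar from Jančar (1995). The work lies in implementing this idea when the only decision is the order of operation.

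Section 2 sets up the model. Section 3 proves the positive half of the dichotomy by a standard argument. Section 4 contains the main theorem, and Section 5 treats generalized branching bandits.

## 2. Formulation and preliminaries

We use the model of Wu and Zhou (2013) with a finite set $S$ of types. Write $\mathbb N=\{0,1,\dots\}$.

- *States.* A state is a nonzero vector $\boldsymbol n\in\mathbb N^S$ that counts the arms of each type. A single arm of type $u$ is written $\boldsymbol e(u)$.

- *Actions.* Operating an available arm of type $u$ earns $R(u)\in\mathbb R$ and draws an independent copy of a random pair $(B(u),\boldsymbol w(u))$. The arm is replaced by the descendants $\boldsymbol w(u)\ne\boldsymbol 0$, and all later rewards are multiplied by $B(u)>0$. In terms of a duration $V(u)$ we have $B(u)=\beta^{V(u)}$, so $B(u)>1$ is a time-backward effect. Put $q(u)=\mathbb E[B(u)]$.

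- *Policies.* A policy $\pi$ assigns an available type $u_t$ to each history up to time $t$. A *priority rule* always chooses the highest available type in a fixed ordering of $S$. An index rule with a fixed way of breaking ties is a priority rule.

- *Objective.* Let $\Gamma_t$ be the product of the factors $B$ drawn before time $t$. The value of $\pi$ is
$$\mathrm{Va}^\pi(\boldsymbol n)=\mathbb E_\pi\Big[\sum_{t\ge0}\Gamma_tR(u_t)\Bigm|\boldsymbol n_0=\boldsymbol n\Big],$$
and $\mathrm{Va}=\sup_\pi\mathrm{Va}^\pi$.

A bandit is *rational* if its rewards are rational and each $(B(u),\boldsymbol w(u))$ takes finitely many rational values with rational probabilities. Its histories are then finite strings. A policy is *computable* if an algorithm returns its action when given the history.

For $h\colon S\to(0,\infty)$, write $h^{\boldsymbol n}=\prod_u h(u)^{n(u)}$.

**Assumption 2.1.** *There are $\rho<1$ and $h\colon S\to[1,\infty)$ such that $\mathbb E[B(u)h^{\boldsymbol w(u)}]\le\rho h(u)$ for all $u\in S$.*

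The case $h\equiv1$ is the assumption of Wu and Zhou. The general case allows $q(u)>1$ but rules out divergence. Define
$$L_u\psi(\boldsymbol n)=R(u)+\mathbb E[B(u)\psi(\boldsymbol n-\boldsymbol e(u)+\boldsymbol w(u))].$$

**Proposition 2.1.** *Suppose that Assumption 2.1 holds.*

(a) *Under every policy, $\mathbb E[\Gamma_t]\le\mathbb E[\Gamma_th^{\boldsymbol n_t}]\le\rho^th^{\boldsymbol n_0}$.*

(b) *$\mathrm{Va}$ is the only solution of $\mathrm{Va}(\boldsymbol n)=\max_{u\colon n(u)\ge1}L_u\mathrm{Va}(\boldsymbol n)$ that is $O(h^{\boldsymbol n})$. Call the maximizers optimal actions. A policy is optimal from a given state if and only if it almost surely takes only optimal actions.*

(c) *For a rational bandit, $L_u\mathrm{Va}(\boldsymbol n)$ can be computed to any prescribed accuracy.*

*Proof.* The process $\rho^{-t}\Gamma_th^{\boldsymbol n_t}$ is a supermartingale, which gives (a). The operator $\max_uL_u$ is a $\rho$-contraction in the norm $\sup_{\boldsymbol n}|\psi(\boldsymbol n)|/h^{\boldsymbol n}$. For its fixed point $\psi$, telescoping and (a) give
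$$\psi(\boldsymbol n_0)-\mathrm{Va}^\pi(\boldsymbol n_0)=\mathbb E_\pi\sum_t\Gamma_t(\psi-L_{u_t}\psi)(\boldsymbol n_t).$$
This proves (b). For (c), note that $t$ steps of value iteration from zero involve finitely many states and err by at most $\max_u|R(u)|\,h^{\boldsymbol n}\rho^t/(1-\rho)$. ∎

## 3. Optimality of priority rules

The three cases of Denardo *et al.* (2013) are instances of one half-plane condition. We include a short proof of its sufficiency for open bandits, by the elimination method of Tsitsiklis (1994), and claim no novelty for the argument. The same planar picture is used by Kubo *et al.* (2024) for deterministic arms that are operated once.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that, for some $(\alpha_1,\alpha_2)\ne(0,0)$,*
$$\alpha_1R(u)+\alpha_2(1-q(u))\ge0\quad\text{for all }u\in S.\tag{3.1}$$
*Then some priority rule is optimal from every state.*

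*Proof.* First let (3.1) be strict. We use induction on $|S|$, and allow $B(u)=0$ during the induction. The case $|S|=1$ is trivial.

The vectors $(R(u),1-q(u))$ lie in an open half-plane. The one with the smallest argument belongs to a type $u^*$ satisfying
$$R(u^*)(1-q(u))-(1-q(u^*))R(u)\ge0\quad\text{for all }u.$$
Suppose that $u^*$ is available, and let $\tau\le\infty$ be the first time at which a policy $\pi$ operates it. Let $\pi'$ operate $u^*$ at once and then imitate $\pi$, ignoring the outcome until $\pi$ would have seen it. With $\Gamma_\infty=0$ we have $1-\mathbb E\Gamma_\tau=\mathbb E\sum_{t<\tau}\Gamma_t(1-q(u_t))$. Hence
$$\mathrm{Va}^{\pi'}-\mathrm{Va}^\pi=R(u^*)(1-\mathbb E\Gamma_\tau)-(1-q(u^*))\,\mathbb E\sum_{t<\tau}\Gamma_tR(u_t)\ge0.$$
So $u^*$ may be given top priority.

Now merge each operation of a type $u\neq u^*$ with the subsequent clearing of all its descendants of type $u^*$. If the clearing never ends, give the merged operation the factor 0 and arbitrary descendants in $S\setminus\{u^*\}$. This defines a bandit on $S\setminus\{u^*\}$. Its vector $(R,1-q)$ at $u$ is the old one plus a nonnegative multiple of that at $u^*$, so (3.1) remains strict. Assumption 2.1 persists by optional stopping of $\Gamma_th^{\boldsymbol n_t}$. An optimal ordering for this bandit, preceded by $u^*$, is optimal for the original one.

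In general, replace $R$ by $R+\varepsilon\alpha_1$ and $B$ by $(1-\varepsilon\alpha_2)B$. For small $\varepsilon>0$ this makes (3.1) strict and preserves Assumption 2.1. One of the finitely many orderings is optimal along a sequence $\varepsilon\downarrow0$. By Proposition 2.1(a), the values from each state converge uniformly over policies, so this ordering is optimal in the limit. ∎

## 4. Noncomputability of optimal policies

Recall that a set of integers is *recursively enumerable* if an algorithm can list its members.

**Theorem 4.1.** *Let $A_1,A_2\subset\mathbb N$ be disjoint and recursively enumerable, and let $\varepsilon>0$. There is a rational open bandit satisfying Assumption 2.1, with $|R(u)|\le\varepsilon$ and $|B(u)-1|\le\varepsilon$ for all $u$, that has types $v,u_1,u_2,z,\iota$ with the following properties.*

(a) *In the state*
$$\boldsymbol n^{(k)}=k\,\boldsymbol e(v)+\boldsymbol e(u_1)+\boldsymbol e(u_2)+\boldsymbol e(z),$$
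*the set of optimal actions is $\{u_1\}$ if $k\in A_1$, $\{u_2\}$ if $k\in A_2$, and $\{u_1,u_2\}$ otherwise.*

(b) *Operating $\iota$ yields $\boldsymbol e(\iota)+\boldsymbol e(v)$ or $\boldsymbol n^{(0)}$, each with probability $\frac12$. Every policy that is optimal from $\boldsymbol e(\iota)$ operates $\iota$ for as long as it is present.*

**Corollary 4.1.** *Let $\mathcal C\subset\mathbb R\times(0,\infty)$ be convex. Consider the finite-type open bandits that satisfy Assumption 2.1 and have $(R(u),q(u))\in\mathcal C$ for all $u$.*

(a) *If $(0,1)$ is not an interior point of $\mathcal C$, each of them has a priority rule that is optimal from every state.*

(b) *If $(0,1)$ is an interior point of $\mathcal C$, one of them is rational and has an initial arm from which no computable policy is optimal.*

*Proof.* In case (a), a supporting or separating line gives (3.1). In case (b), take disjoint recursively enumerable sets such that no decidable set contains $A_1$ and avoids $A_2$. Such pairs exist (Rogers (1967, Section 7.7)). Apply Theorem 4.1 with $\varepsilon$ small. A policy optimal from $\boldsymbol e(\iota)$ reaches $\boldsymbol n^{(k)}$ with positive probability, by a history that can be written down from $k$. The set of $k$ for which it then chooses $u_1$ contains $A_1$ and avoids $A_2$. So the policy is not computable. ∎

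The bandit in Theorem 4.1 consists of a *master*, many *tokens* and one *switch*. The master makes the discount oscillate, and emits tokens whose numbers are random guesses at the counters of a machine. Each token alternates rewards and costs, and is best operated in step with the oscillation. The switch multiplies all later rewards by $\gamma>1$, so it is best operated when the value still to be collected is large. We arrange that this happens at the first wrong guess. An unused switch then certifies that the whole run has been correct.

### 4.1. A stopping problem

We use counter machines in the following form. A configuration is a pair $(\ell,y)$, where $\ell$ is one of finitely many labels and $y\in\mathbb N^d$. One step takes it to
$$T(\ell,y)=(\ell',y+\Delta),$$
where $y+\Delta\in\mathbb N^d$ and $|\Delta|\le1$. Here $|\cdot|$ is the $\ell^1$ norm, and $\ell'$ and $\Delta$ depend only on $\ell$ and on which coordinates of $y$ vanish.

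Such machines compute all partial recursive functions (Minsky (1967, Chapter 11)). We may therefore fix one with a start label $\ell_0$ and absorbing labels $\ell_1,\ell_2$ such that the run from $(\ell_0,ke_1)$ reaches $\ell_c$ if and only if $k\in A_c$.

Put $N=2^d$, $\delta=1/(4d)$ and $\lambda=\delta^N$. Then
$$\lambda(2d+2)\le\delta^2(2d+2)\le\tfrac14.$$
Let $X$ have independent coordinates with $\mathbb P(X_i=j)=2^{-j-1}$ for $j\in\mathbb N$, so that $\mathbb E|X|=d$. For $c\in\{1,2\}$, consider the equation
$$F_c(\ell,y)=\mathbb E\max\Big\{|X-y|+\lambda|X|-\tfrac12+\mathbf 1_{\{\ell=\ell_c\}},\ \lambda F_c(T(\ell,X))\Big\}.\tag{4.1}$$

**Lemma 4.1.** *Equation (4.1) has exactly one solution that is $O(1+|y|)$. It satisfies $\big|F_c(\ell,y)-|y|\big|\le2d+1$. The difference $(F_1-F_2)(\ell_0,ke_1)$ is positive if $k\in A_1$, negative if $k\in A_2$, and zero otherwise.*

*Proof.* If a function $F$ satisfies the stated bound, then
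$$\big|\lambda F(T(\ell,X))-\lambda|X|\big|\le\lambda(2d+2)\le\tfrac14.\tag{4.2}$$
With $F$ in place of $F_c$, the right-hand side of (4.1) therefore lies between $|y|-d-\frac12$ and $|y|+(1+\lambda)d+\frac12$. So it satisfies the same bound. It is also a $\lambda$-contraction in the supremum norm, which gives a solution. The difference of two solutions of linear growth is bounded, by (4.1), and hence vanishes.

By (4.2), the second term in the maximum is the larger one exactly when $X=y$ and $\ell\neq\ell_c$. Thus, for $\ell\notin\{\ell_1,\ell_2\}$,
$$(F_1-F_2)(\ell,y)=\lambda\,\mathbb P(X=y)\,(F_1-F_2)(T(\ell,y)).$$
At $\ell=\ell_1$, the maximum for $F_1$ exceeds that for $F_2$ by at least $\frac14$ for every $X$. The reverse holds at $\ell_2$. Iterating along the run proves the two sign claims. If the run reaches neither label, the difference vanishes because $F_1-F_2$ is bounded. ∎

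### 4.2. Tokens

The master's states will fall into four classes: *trough* (0), *plain* (1), *peak* (2) and *end* (3). Its moves obey three rules.

- A plain state leads to a plain state or a peak.
- A peak leads to a trough.
- A trough leads to a plain state with probability $\delta$, and to the end otherwise.

The classes have rational *prices*
$$1=p_0<p_1<p_2<p_3,\qquad(1-\delta)p_3<1.$$
We may take $p_3$ as close to 1 as we wish.

A *token* is an arm that moves through a finite deterministic chain of types, called *positions*, with $B=1$ at every step. Every chain finishes with the same position $\omega$. It has a reward $K>0$, chosen later, and is followed by an absorbing type $\dagger$.

Write $x'$ for the successor of position $x$, and set $f_i(\dagger)=0$. If rewards are weighted by the current price, the value of a token in class $i$ is described by
$$\begin{aligned}
f_0(x)&=\max\{R(x)+f_0(x'),\ \delta f_1(x)+(1-\delta)f_3(x)\},\\
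f_1(x)&=\max\{p_1R(x)+f_1(x'),\ f_2(x)\},\\
f_2(x)&=\max\{p_2R(x)+f_2(x'),\ f_0(x)\},\\
f_3(x)&=p_3R(x)+f_3(x').
\end{aligned}\tag{4.3}$$
In each maximum we call the first term *operating* and the second *waiting*. Put $g_i=f_i-Kp_3$.

**Lemma 4.2.** *Let $P_1,\dots,P_J$ be rational, and put $P_{J+1}=0$. There are a chain*
$$a_1,b_1,\dots,a_J,b_J,a_{J+1}=\omega$$
*with rational rewards $R(a_j)>0>R(b_j)$ and a rational solution of (4.3) with the following properties.*

(a) *At every position, $g_1=g_2$ and $g_3\le0$. Also $g_2(a_j)=P_j$, $g_0(a_j)\le\delta P_j$ and $g_i(\omega)=0$. The values $g_i$ at these positions do not depend on $K$.*

(b) *Operating is strictly better than waiting for $a_j$ at a peak and for $b_j$ at a trough, for $j\le J$. In all other cases in classes 0, 1 and 2, waiting is strictly better.*

(c) *A position $b_0$ with negative reward can be placed before $a_1$ so that (a) and (b) still hold, except that $b_0$ is indifferent between operating and waiting in class 1. Moreover, $g_2(b_0)<\delta P_1$.*

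*Proof.* At $\omega$, the values $f_i=Kp_3$ solve (4.3), and waiting is strictly better. We work backwards. Suppose that the values $g_i'=g_i(a_{j+1})$ satisfy
$$g_1'=g_2',\qquad g_3'\le\min\{0,g_2'\},\qquad g_0'=\delta g_2'+(1-\delta)g_3'.$$
In particular, $g_3'\le g_0'\le g_2'$.

Give $b_j$ the reward $-\kappa$, where $\kappa>(g_2'-g_0')/(p_1-1)$, and set
$$g_0(b_j)=g_1(b_j)=g_2(b_j)=g_0'-\kappa,\qquad g_3(b_j)=g_3'-p_3\kappa.$$
In class $i\in\{1,2\}$, operating gives $g_2'-p_i\kappa<g_0'-\kappa$. In class 0, waiting gives
$$\delta(g_0'-\kappa)+(1-\delta)(g_3'-p_3\kappa)<g_0'-\kappa.$$
So (4.3) and (b) hold at $b_j$.

Give $a_j$ the reward $r=(P_j+\kappa-g_0')/p_2$, and set
$$g_1(a_j)=g_2(a_j)=P_j,\qquad g_3(a_j)=g_3'+p_3(r-\kappa),$$
$$g_0(a_j)=\delta P_j+(1-\delta)g_3(a_j).$$
Let $\theta=1-1/p_2>0$. As $\kappa\to\infty$, we have $r-\kappa=-\theta\kappa+O(1)$. For large rational $\kappa$, therefore, $r>0$ and $g_3(a_j)<\min\{0,P_j\}$. We check the three maxima.

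- In class 2, operating gives $P_j$, and waiting gives $g_0(a_j)<P_j$.
- In class 1, waiting gives $P_j$, and operating gives $P_j-(p_2-p_1)r<P_j$.
- In class 0, operating gives $-\theta\kappa+O(1)$, and waiting gives $g_0(a_j)=-(1-\delta)p_3\theta\kappa+O(1)$. The latter is larger for large $\kappa$, since $(1-\delta)p_3<1$.

This completes the induction.

For (c), repeat the step for $b_j$ with $\kappa=(g_2(a_1)-g_0(a_1))/(p_1-1)$, which is positive. Only the inequality in class 1 becomes an equality. Finally, $g_2(b_0)=g_0(a_1)-\kappa<\delta P_1$. ∎

We call $(P_1,\dots,P_J)$ the *profile* of the token. The *reading* of the token at the $j$th peak after its birth is $P_j$, and it is 0 for $j>J$.

### 4.3. The bandit

List the vectors of $\{-1,1\}^d$ as $\sigma^1,\dots,\sigma^N$, and put $M=1/\delta$. We use three sorts of token.

- A token of *kind $i$*, for $1\le i\le d$, has as its profile the $N$ numbers $\delta^{1-j}(\sigma^j_i+\lambda)$ followed by the $N$ numbers $-\delta^{1-j}\sigma_i^j$, for $j=1,\dots,N$.
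- An *input token* has the profile $\delta^2,\delta$ followed by the $N$ numbers $-\delta^{1-j}\sigma^j_1$. Its first position is the type $v$.
- The *probe* has the profile $(M)$ and is preceded by the position $b_0$ of Lemma 4.2(c). This position is the type $u_1$. We put $M'=g_2(b_0)$, so that $M'<1\le M-1$.

The switch $z$ has reward 0, factor $\gamma>1$ and descendant $\dagger$. The type $\dagger$ has reward 0, factor $\beta<1$ and descendant $\dagger$.

The master is a Markov chain that obeys the three rules of Section 4.2. Until it reaches the end, it runs the following program.

1. In the plain state $\iota$ it tosses a fair coin. On heads it emits an input token and stays at $\iota$. On tails it emits the probe and the switch, and moves to a plain state $u_2$.

2. From $u_2$ it draws $c\in\{1,2\}$ uniformly and moves directly to the first of two *preliminary peaks*. It remembers $c$.

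3. After the preliminary peaks it performs *rounds*. It holds a label $\ell$ and an increment $\Delta$, initially $\ell_0$ and 0. A round begins in plain states. For each $i\le d$, the master tosses a fair coin until the first tail and emits a token of kind $i$ at each head. The numbers emitted form a copy of $X$. The master then passes through $N$ peaks. Finally, it replaces $(\ell,\Delta)$ by $(\ell',\Delta')$, where $T(\ell,X)=(\ell',X+\Delta')$.

The last step needs only the set of zero coordinates of $X$, so finitely many states suffice. The end is reached almost surely. Each master state $s$ other than the end is a type, and $p(s)$ denotes its price. A move from $s$ to $s'$ has factor $B=p(s')/p(s)$. On reaching the end, the master is replaced by a token in position $\omega$, and from then on we say that $s$ is the end.

To fix the master's rewards, we first define a function $\varphi$ on its states.

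- At the two preliminary peaks, $\varphi$ equals $(-M-\frac12,\,-\frac12M)$ if $c=1$, and $(-M+\frac12,\,-\frac32M)$ if $c=2$.
- At the $j$th peak of a round, $\varphi=\delta^{1-j}(-\sigma^j\cdot\Delta-\frac12+\mathbf 1_{\{\ell=\ell_c\}})$.
- At the end and at $\iota$, $\varphi=0$.
- At any other state $s$, let $s^*$ be the next peak or end. Choose a rational $\varphi(s)$ such that
$$\varphi(s)\le-1+\mathbb E[\varphi(s^*)+\text{readings at }s^*\text{ of the tokens emitted between }s\text{ and }s^*],\tag{4.4}$$
where readings at the end are 0.

Let $\nu(s)$ be the expected number of tokens still to appear from state $s$, including the one that replaces the master. Put $\psi(s)=\varphi(s)+Kp_3\nu(s)$. Choose a rational $K$ so large that $\psi>0$ except at the end, and $f_i>0$ except at $\dagger$. With $i(s)$ the class of $s$, define $R(s)$ by
$$p(s)R(s)=\psi(s)-\mathbb E\Big[\psi(s')+\sum_{\text{new tokens }x}f_{i(s')}(x)\Big].\tag{4.5}$$

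Let $\eta$ be the smallest positive difference between the two terms of any maximum in (4.3). Let $\Theta$ be the range of the $g_i$ over all classes and positions, including $\dagger$. Choose a rational $\gamma>1$, as close to 1 as we wish, with
$$(\gamma-1)\Theta\le\eta/2.\tag{4.6}$$

It remains to choose $\beta$. Let $\zeta(u)$ be the number of operations needed to turn an arm of type $u$ and all its descendants into arms of type $\dagger$. Let $\Pi(u)$ be the product of the factors of these operations. This product is deterministic and lies in $[1,p_3\gamma]$. The master is a finite absorbing chain, so $\zeta(u)$ has an exponential moment. For rational $\beta$ close to 1, put
$$h(u)=\Pi(u)\,\mathbb E[\beta^{-\zeta(u)}]\in[1,\infty).$$
Conditioning on the first operation gives
$$\mathbb E[B(u)h^{\boldsymbol w(u)}]=\beta h(u)\quad\text{for all }u,\tag{4.7}$$
and this also holds for $\dagger$, where $h=1$. So Assumption 2.1 is satisfied.

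The function $h$ is rational. This is clear for the tokens and the switch. For the master's states, (4.7) is a rational linear system that is nonsingular when $\beta$ is close to 1. By taking $p_3$, $\gamma$ and $\beta$ close to 1, in that order, we make every $B(u)$ and $h(u)$ as close to 1 as required. Multiplying all rewards by a small positive rational changes no optimal action, so we ignore the bound on $|R|$ from now on.

### 4.4. Proof of Theorem 4.1

We consider only states reachable from $\boldsymbol e(\iota)$. These include every $\boldsymbol n^{(k)}$.

*Step 1: an identity for the value.* In a state $\boldsymbol n$ with master state $s$, put
$$W(\boldsymbol n)=\psi(s)+\sum_{\text{tokens }x}f_{i(s)}(x).$$
Then $W\ge0$, and $W>0$ whenever the master or a token is present. Define the *loss* of the operation at time $t$ by
$$G_t=W(\boldsymbol n_t)-p(s_t)R(u_t)-\mathbb E[W(\boldsymbol n_{t+1})\mid\text{history}].$$
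By (4.3), (4.5) and $f_1=f_2$, the loss can be charged to individual tokens as follows.

- If a token is operated, it is charged the excess of $f_i(x)$ over its operating term.
- If the master is operated, each token present is charged the excess of $f_i(x)$ over its waiting term.
- If the switch is operated, the loss is zero.

Every charge is either 0 or at least $\eta$. We say that a token *deviates* if it receives a positive charge. While the master or a token is present, one of them can be operated without loss. Indeed, we may operate a token for which operating attains $f_i$, or the master if there is no such token.

Call a policy *proper* if it operates $\dagger$ only when no other type is left. Let $\tau$ be the time at which it operates the switch. Until $\dagger$ is operated,
$$\Gamma_t=\gamma^{\mathbf 1_{\{t>\tau\}}}p(s_t)/p(s_0).$$
Telescoping $\gamma^{\mathbf 1_{\{t>\tau\}}}W(\boldsymbol n_t)$ over these times gives
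$$p(s_0)\mathrm{Va}^\pi(\boldsymbol n_0)=W(\boldsymbol n_0)+\mathbb E\Big[(\gamma-1)W(\boldsymbol n_\tau)-\sum_t\gamma^{\mathbf 1_{\{t>\tau\}}}G_t\Big].\tag{4.8}$$
If the switch has already been used, the term in $\gamma-1$ and the powers of $\gamma$ are absent. The telescoping is justified because the number of operations involved has an exponential moment, and $W$ is at most a constant times the number of tokens plus a constant.

A proper policy without losses shows that $\mathrm{Va}(\boldsymbol n)>0$ whenever the master or a token is present. In such a state, $L_\dagger\mathrm{Va}=\beta\mathrm{Va}<\mathrm{Va}$, so $\dagger$ is not an optimal action. In all other states every remaining reward is zero. It therefore suffices to consider proper policies.

Start now from $\boldsymbol e(\iota)$ or $\boldsymbol n^{(k)}$. Let $I_t$ be the number of tokens that have appeared by time $t$, including the initial ones. Then
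$$W(\boldsymbol n_t)=Kp_3(I_t+\nu(s_t))+Y_t,\qquad Y_t=\varphi(s_t)+\sum g_{i(s_t)}(x),$$
where the sum is over the current positions of all $I_t$ tokens, including those that have reached $\dagger$. The quantity $I_t+\nu(s_t)$ is the conditional expectation of the total number of tokens. Its mean at time $\tau$ does not depend on the policy. So, for a constant $C_0$ that depends only on the initial state,
$$p_1\mathrm{Va}^\pi=C_0+\mathbb E\Big[(\gamma-1)Y_\tau-\sum_t\gamma^{\mathbf 1_{\{t>\tau\}}}G_t\Big].\tag{4.9}$$

*Step 2: reduction to optimal stopping.* By Lemma 4.2(b), a token that does not deviate is operated in position $a_j$ at its $j$th peak and in position $b_j$ at the following trough. It is operated at no other time before the end.

The probe alone has a choice, because it is indifferent while the master is at $u_2$. Put $m=1$ if the probe is operated at that stage and before time $\tau$, and put $m=2$ otherwise. Its readings at successive peaks are defined to be
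$$(M,0,0,\dots)\ \text{ if }m=1,\qquad(M',M,0,\dots)\ \text{ if }m=2.$$
These are its values of $g_2$ on arrival at the peaks if it does not deviate.

The *score* of a peak is $\varphi$ plus the readings of all tokens born so far. The score of the end is 0. Let $U_m(k)$ be the supremum of the expected score over all rules that stop the master at a peak or at the end, given $k$ input tokens and the choice $m$.

Consider a token that has not deviated before time $\tau$. By Lemma 4.2(a) and the signs of its rewards, its contribution to $Y_\tau$ is at most

- its current reading, if the master is at a peak;
- its reading at the next peak, if the master is in a plain state;
- $\delta$ times its reading at the next peak, if the master is at a trough;
- zero, if the master is at the end.

A token that has deviated contributes at most $\Theta$ more than this bound, and it has been charged at least $\eta$. By (4.6), its net effect in (4.9) falls short of the bound by at least $\eta/2$.

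Let $Z$ be the score of the first peak or end at or after the master's position at time $\tau$. Let $E_1$ be the event that this position is plain or a trough. Let $E_2$ be the event that some token deviates before $\tau$. Combining the bounds above with (4.4), we obtain
$$p_1\mathrm{Va}^\pi\le C_0+(\gamma-1)\big(\mathbb EZ-\mathbb P(E_1)\big)-\tfrac{\eta}{2}\mathbb P(E_2).\tag{4.10}$$
The master is the only source of randomness. Hence $m$ is a function of $k$, and $Z$ is the score under a stopping rule. It follows that $\mathbb E[Z\mid k]\le U_m(k)$.

Conversely, every choice of $m$ and every stopping rule can be carried out without losses. We operate the switch on arrival at the selected peak. If the end comes first, we advance all tokens to $\omega$ and then operate the switch. In both cases $Y_\tau$ equals the score, so (4.10) is an equality and $\mathbb P(E_1)=\mathbb P(E_2)=0$.

From $\boldsymbol n^{(k)}$, the first action $u_1$ forces $m=1$, and the first action $u_2$ forces $m=2$. Therefore
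$$p_1L_{u_m}\mathrm{Va}(\boldsymbol n^{(k)})=C_0+(\gamma-1)U_m(k),\qquad m=1,2.\tag{4.11}$$
The first action $z$ forces $E_1$, and the first action $v$ forces $E_2$. By (4.10), both are strictly worse than the better of $u_1$ and $u_2$.

From $\boldsymbol e(\iota)$, the same argument gives
$$p_1\mathrm{Va}(\boldsymbol e(\iota))=C_0+(\gamma-1)\sum_k2^{-k-1}\max_mU_m(k).$$
A policy that operates an input token while $\iota$ is present has $\mathbb P(E_2)>0$, and falls strictly below this value. This proves part (b).

*Step 3: solution of the stopping problem.* Consider a round with label $\ell$, increment $\Delta$ and guess $X$. Let $y$ be the previous guess plus $\Delta$, with $y=ke_1$ in the first round. By the choice of the profiles and of $\varphi$, the score of the $j$th peak of the round is
$$\delta^{1-j}\Big(\sigma^j\cdot(X-y)+\lambda|X|-\tfrac12+\mathbf 1_{\{\ell=\ell_c\}}\Big).$$
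From the first peak of the round, the $j$th is reached with probability $\delta^{j-1}$, and the next round with probability $\lambda$. Nothing is learnt in between except whether the end has come. Also,
$$\max_j\sigma^j\cdot(X-y)=|X-y|.$$
The optimal expected score at the start of a round thus satisfies (4.1). It grows at most linearly in $y$, so it equals $F_c(\ell,y)$ by Lemma 4.1.

At the first preliminary peak, $c$ is known. The table gives the expected score, less $\delta^2k$, of stopping at each preliminary peak.

| | first peak | second peak |
|---|---|---|
| $m=1,\ c=1$ | $-\frac12$ | $-\frac12$ |
| $m=2,\ c=2$ | $M'-M+\frac12\le-\frac12$ | $-\frac12$ |
| $m=1,\ c=2$ | $\frac12$ | $-\frac32$ |
| $m=2,\ c=1$ | $M'-M-\frac12\le-\frac32$ | $\frac12$ |

Passing both peaks yields $\delta^2F_c(\ell_0,ke_1)$, which is within $\frac14$ of $\delta^2k$ by Lemma 4.1. It is therefore optimal to pass when $c=m$ and to stop when $c\ne m$. Hence
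$$U_m(k)=\tfrac12\big(\delta^2k+\tfrac12\big)+\tfrac12\delta^2F_m(\ell_0,ke_1).$$
By (4.11),
$$L_{u_1}\mathrm{Va}(\boldsymbol n^{(k)})-L_{u_2}\mathrm{Va}(\boldsymbol n^{(k)})=\frac{(\gamma-1)\delta^2}{2p_1}\,(F_1-F_2)(\ell_0,ke_1).$$
Lemma 4.1 now gives part (a). ∎

**Remark 4.1.** The hypothesis on $A_1$ and $A_2$ cannot be weakened. In any rational bandit satisfying Assumption 2.1, the set of $k$ for which a given action is uniquely optimal at $\boldsymbol n^{(k)}$ is recursively enumerable, by Proposition 2.1(c). If $A_1$ is any decidable set and $A_2$ is its complement, there are no ties at these states, and the optimal action decides membership of $A_1$. For example, there is a bandit in which $u_1$ should be operated at $\boldsymbol n^{(k)}$ exactly when $k$ is prime.

**Remark 4.2.** Proposition 2.1(c) yields computable policies whose value is arbitrarily close to the optimum. What fails in Corollary 4.1(b) is exact optimality, which is the property that index theorems provide. The construction relies on exact ties, and we do not claim that noncomputability survives a perturbation of the data.

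## 5. Generalized branching bandit problems

In the generalized branching bandit (Crosbie and Glazebrook (2000); Wu and Zhou (2013, Section 4.2)), every operation takes one unit of time and the discount factor $\beta\in(0,1)$ is constant. Each type has a multiplier $Q(u)>0$. Operating $u$ at time $t$ in state $\boldsymbol n$ earns
$$\beta^t\,\widehat R(u)\,Q^{\boldsymbol n-\boldsymbol e(u)},$$
and replaces the arm by random descendants. If $Q\le1$, this is an ordinary discounted Markov decision process with bounded rewards. If $Q\equiv1$, it is the problem solved by Whittle (1981).

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$, there is a generalized branching bandit with finitely many types, rational data, rewards of both signs and $1-\varepsilon\le Q\le1$ that has an initial arm from which no computable policy is optimal. More generally, for any disjoint recursively enumerable $A_1$ and $A_2$, part (a) of Theorem 4.1 holds for some bandit of this form.*

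*Proof.* Take the bandit of Section 4.3, with $h\le1/(1-\varepsilon)$ and with $\beta$ as in (4.7). Set $Q=1/h$ and $\widehat R=QR$. Give type $u$ the descendant law
$$\widehat{\mathbb P}_u(\boldsymbol w)=\frac{h^{\boldsymbol w}\,\mathbb E[B(u)\mathbf 1_{\{\boldsymbol w(u)=\boldsymbol w\}}]}{\beta h(u)}.$$
By (4.7), this is a rational probability law. It has the same support as the original law.

The function $\widehat{\mathrm{Va}}(\boldsymbol n)=Q^{\boldsymbol n}\mathrm{Va}(\boldsymbol n)$ is bounded, by Proposition 2.1(b). Substitution gives
$$\widehat R(u)Q^{\boldsymbol n-\boldsymbol e(u)}+\beta\sum_{\boldsymbol w}\widehat{\mathbb P}_u(\boldsymbol w)\,\widehat{\mathrm{Va}}(\boldsymbol n-\boldsymbol e(u)+\boldsymbol w)=Q^{\boldsymbol n}L_u\mathrm{Va}(\boldsymbol n).$$
Thus $\widehat{\mathrm{Va}}$ solves the optimality equation of the generalized problem, and the two problems have the same optimal actions in every state. They also have the same histories of positive probability. Theorem 4.1 and the proof of Corollary 4.1(b) therefore carry over. ∎

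**Remark 5.1.** Conversely, a finite-type generalized branching bandit with $Q\le1$ is an open bandit with $R=\widehat R/Q$ and $B(u)=\beta Q^{\boldsymbol w(u)}/Q(u)$. It satisfies Assumption 2.1 with $h=1/Q$. If its rewards have a common sign, Theorem 3.1 supplies an optimal priority rule. Theorem 5.1 shows that, without some such restriction, neither Nash's rule nor any computable modification of it is optimal in general.
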